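\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\rH}{\mathsf{H}}
\newcommand{\rM}{\mathsf{M}}
\newcommand{\rL}{\mathsf{L}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Dn}{\mathrm{Down}}
\newcommand{\eps}{\varepsilon}

\title{When Does a Toll Credit Determine the Traffic?\\ Uniqueness and Complexity under Time-Varying Values of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Express lane operators assist low-income drivers with either a toll discount or a fixed travel credit. In the network model of Chiu, Jalota and Pavone, a discount always induces unique equilibrium lane flows, given by a convex program. For a credit, they prove the same when eligible users' values of time (VoTs) are constant over time. We ask exactly which networks and populations give a credit this predictability, and answer the question for acyclic networks with one origin-destination pair. Lane flows are unique for all latencies, tolls and budgets if and only if the network is a \emph{corridor}, meaning a single path of two-lane segments, or the group-by-period matrix of eligible VoTs has rank at most one. On corridors we give a logarithmic convex program that is valid for arbitrary VoTs. For polynomial latencies, it leads to an algorithm that finds a $\delta$-equilibrium in time polynomial in the input size and $\log(1/\delta)$. On every other fixed network, finding a $\delta$-equilibrium is PPAD-complete. This holds for inverse-polynomial $\delta$, quadratic latencies, time-invariant tolls, and VoTs that all lie within $1\%$ of a common value. Finally, if VoTs and tolls may vary freely over time, every such network has an instance in which the same credit puts under $1\%$ of eligible trips on express lanes at one equilibrium and over $99\%$ at another.
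\end{abstract}

\section{Introduction}

Tolled express lanes sell time savings, and drivers with little money tend to be priced out of them. Two remedies are in use. Under \emph{discount-based congestion pricing} (DBCP), an eligible driver pays a fraction of each toll. Under \emph{credit-based congestion pricing} (CBCP), she receives a non-tradable budget to spend over several periods, and pays in full once it is gone. A natural argument for the credit is that she can save it for the days on which her time matters most. That argument concerns users whose values of time (VoTs) change from one period to the next.

Chiu, Jalota and Pavone \cite{CJP} compare the two policies through their equilibria. Such a comparison presumes that each policy predicts a traffic pattern, and that the pattern can be computed. They establish both properties for discounts with arbitrary VoTs, and for credits with time-invariant eligible VoTs. This leaves out the very users for whom saving a credit is most valuable. We therefore ask: \emph{on which networks, and for which populations, does a credit determine the traffic as a discount does?} The answer depends on whether drivers have a choice of road in addition to a choice of lane.

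Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} recalls the model, in which the network is acyclic and has one origin-destination pair. We call the network a \emph{corridor} if it is a single path. Our contributions are the following.
\begin{enumerate}
\item In Section \ref{sec:corridor}, we give a convex program for CBCP equilibria on corridors with arbitrary VoTs (Theorem \ref{thm:convex}), and a polynomial-time algorithm for approximate equilibria when latencies are polynomials (Theorem \ref{thm:alg}). The program also covers the single-segment setting with time-varying VoTs that was left open in \cite{JLBP}.
\item In Section \ref{sec:fork}, we determine all pairs of a network and a VoT profile for which lane flows are always unique (Theorem \ref{thm:unique}). We then show that, on every fixed network other than a corridor, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete, however small the fixed range in which VoTs may vary (Theorem \ref{thm:hard}).
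\item In Section \ref{sec:access}, we turn to the equity metric of \cite{CJP}, eligible users' express lane access. On every network other than a corridor, and for suitable VoTs, latencies and tolls, it is almost zero at one equilibrium of a CBCP policy and almost one at another (Proposition \ref{prop:access}).
\end{enumerate}
Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\paragraph{Notation} We write $[T]=\{1,\dots,T\}$ and $z_+=\max\{z,0\}$. Logarithms are natural.

\section{Related Work}\label{sec:related}

The closest works are \cite{JLBP} and \cite{CJP}. Jalota, Lazarus, Bayen and Pavone \cite{JLBP} study non-tradable credits on one highway segment, where eligible users cannot pay out of pocket. Their Lemma 4 gives uniqueness of lane flows on that segment. Their convex program needs time-invariant eligible VoTs, and they leave computation in the time-varying case to future research. Chiu, Jalota and Pavone \cite{CJP} add general networks, out-of-pocket payments and discounts. They keep time invariance in both their convex program and their uniqueness result for credits. We are not aware of an earlier example of multiple equilibrium lane flows in this model, or of a hardness result for it.

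Network topologies that guarantee uniqueness have been studied for one-period routing with user-specific costs by Konishi \cite{Konishi} and Milchtaich \cite{Milchtaich}, and for atomic users by Richman and Shimkin \cite{RS}. Parallel links are a case of uniqueness in those works. With credits, uniqueness already fails on two parallel segments, because the budget links the periods. Klimm and Warode \cite{KW} prove that multiclass Wardrop equilibria are PPAD-hard to compute, using class-specific latencies on networks that grow with the instance. In our reduction the network is fixed, all users see the same latencies, and the instance is encoded in small fluctuations of VoTs.

Our methods come from the theory of markets with budgets. Writing equilibrium conditions in logarithms and weighting them by spending is Shmyrev's idea for linear Fisher markets \cite{Shmyrev}, developed further in \cite{BDX,Cole}. Elokda et al.\ \cite{Elokda} connect karma economies for priority lanes to Nash welfare maximization. In our setting prices are fixed and congestion clears the market. Part of the credit may also go unspent, which makes the logarithms singular. Our shadow prices resemble the pacing multipliers of budgeted auctions. PPAD-hardness is known for second-price pacing \cite{CKK} and for the Hylland--Zeckhauser scheme \cite{CCPY}. We reduce from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}.

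\section{Discount and Credit Equilibria}\label{sec:model}

We recall the model of \cite{CJP} (Sec.~\ref{sec:setup}, \ref{sec:policies}) and restate its credit equilibria in terms of shadow prices (Sec.~\ref{sec:shadow}).

\subsection{Setup}\label{sec:setup}

The network $\net$ is a directed acyclic graph with edge set $E$, origin $o$ and destination $d$. Parallel edges are allowed, and every edge lies on an $o$--$d$ path. It is a \emph{corridor} if it has exactly one $o$--$d$ path. Each edge $e$ has an express lane ($k=1$), with toll $\tau_{e,t}\ge0$ in period $t\in[T]$, and a free general purpose lane ($k=2$). The latency functions $\ell_{e,k}$ are differentiable, positive, strictly increasing and strictly convex, and they do not depend on $t$. A \emph{route} is an $o$--$d$ path together with a lane on each of its edges.

There are $n$ user groups, $\G=\G_E\cup\G_I$, of which the $n_E$ groups in $\G_E$ are eligible. In each period $t$, group $g$ has VoT $v_t^g>0$ and splits one unit of flow among the routes, sending $y^g_{r,t}$ on route $r$. The resulting \emph{lane flows}, summed over groups, are $x_{e,k,t}$. We write $\ell_{r,t}$ and $\tau_{r,t}$ for the travel time and toll of route $r$, and
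\[
s_g=\sum_{t,r}\tau_{r,t}\,y^g_{r,t}
\]
for the tolls that group $g$ incurs before assistance. The \emph{eligible VoT matrix} is $(v_t^g)_{g\in\G_E,\,t\in[T]}$.

\subsection{DBCP and CBCP Policies}\label{sec:policies}

A DBCP policy multiplies eligible users' tolls by fixed factors $1-\alpha_{e,t}$. Its equilibria minimize a convex function and have unique lane flows, on every network and for all VoTs \cite[Thm.~4.3, Prop.~4.5]{CJP}.

A CBCP policy $(\boldsymbol\tau,B)$ gives each eligible group a budget $B\ge0$ for the whole horizon. The cost of group $g$ is
\[
\sum_{t,r}v_t^g\,\ell_{r,t}\,y^g_{r,t}+
\begin{cases}(s_g-B)_+,&g\in\G_E,\\ s_g,&g\in\G_I.\end{cases}
\]
The \emph{regret} of $g$ is the largest amount by which it can lower this cost by changing its own flows, with all travel times held fixed.

\begin{definition}[\textbf{CBCP Equilibrium}]
A flow is a $\delta$-equilibrium if every group has regret at most $\delta$. A CBCP equilibrium is a $0$-equilibrium.
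\end{definition}

In \cite{CJP}, express flow is split into a part paid from the budget and a part paid out of pocket. The best split costs $(s_g-B)_+$, so the two definitions give the same equilibrium flows. A CBCP equilibrium always exists \cite[Prop.~4.2]{CJP}. In computational statements, all data are rational numbers in binary, and latencies are polynomials given by full lists of nonnegative coefficients.

\subsection{Shadow Prices}\label{sec:shadow}

For a given flow and $\mu\in[0,1]$, let $c^g_{r,t}(\mu)=v_t^g\ell_{r,t}+\mu\tau_{r,t}$, and define the nonnegative quantities
\[
\Gamma_g(\mu)=\sum_{t,r}y^g_{r,t}\Big(c^g_{r,t}(\mu)-\min_{r'}c^g_{r',t}(\mu)\Big),\qquad
\Pi_g(\mu)=(s_g-B)_+-\mu(s_g-B).
\]

\begin{proposition}\label{prop:shadow}
An ineligible group has regret $\Gamma_g(1)$, and an eligible group has regret $\min_{\mu\in[0,1]}[\Gamma_g(\mu)+\Pi_g(\mu)]$. Hence a flow is a CBCP equilibrium if and only if there are shadow prices $\mu_g\in[0,1]$, equal to $1$ on $\G_I$, such that each group uses only routes minimizing $c^g_{r,t}(\mu_g)$, and
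\begin{equation}\label{eq:comp}
s_g<B\ \Rightarrow\ \mu_g=0,\qquad s_g>B\ \Rightarrow\ \mu_g=1\qquad(g\in\G_E).
\end{equation}
\end{proposition}

\begin{proof}
The ineligible case is immediate. Since $(s-B)_+=\max_{\mu\in[0,1]}\mu(s-B)$, the minimax theorem shows that the least cost available to an eligible group is $\max_{\mu\in[0,1]}[\sum_t\min_rc^g_{r,t}(\mu)-\mu B]$. Subtract this from its current cost.
\end{proof}

In words, a credit acts as a personal discount $1-\mu_g$ whose size is set by the equilibrium itself.

\section{Equilibria on Corridors}\label{sec:corridor}

Here $\net$ is a corridor and the VoTs are arbitrary. We give a convex program (Sec.~\ref{sec:program}) and an algorithm (Sec.~\ref{sec:algorithm}).

\subsection{A Logarithmic Convex Program}\label{sec:program}

Call a pair $j=(e,t)$ a \emph{slot}. Let $\tau_j$ be its toll and put $v_j^g=v_t^g$. Let $y_j^g\in[0,1]$ be the express flow of group $g$, and let $x_j=\sum_gy_j^g$. The time saved by taking the express lane is
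\[
\Delta_j(x_j)=\ell_{e,2}(n-x_j)-\ell_{e,1}(x_j),
\]
which is strictly decreasing. Let $\bar x_j$ be the zero of $\Delta_j$ in $[0,n]$. If there is none, put $\bar x_j=0$ when $\Delta_j$ is negative and $\bar x_j=n$ when it is positive. The route condition in Proposition \ref{prop:shadow} becomes
\begin{equation}\label{eq:slot}
y_j^g>0\ \Rightarrow\ v_j^g\Delta_j(x_j)\ge\mu_g\tau_j,\qquad
y_j^g<1\ \Rightarrow\ v_j^g\Delta_j(x_j)\le\mu_g\tau_j.
\end{equation}
On an untolled slot this says exactly that $x_j=\bar x_j$. Let $J$ be the set of tolled slots, and define
\[
R^\star=\min\Big\{n_EB,\ \sum_{j\in J}\tau_j\min\{n_E,\bar x_j\}\Big\}.
\]

\begin{theorem}[\textbf{Convex Program on Corridors}]\label{thm:convex}
On a corridor with arbitrary VoTs, consider the concave maximization problem
\begin{align}\label{eq:program}
\max_{y\in[0,1]^{\G\times J}}\quad&\Psi(y)=\sum_{j\in J}\tau_j\Bigg[\int_0^{x_j}\log\frac{\Delta_j(w)}{\tau_j}\,dw+\sum_{g\in\G}y_j^g\log v_j^g\Bigg]\\
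\text{s.t.}\quad&x_j\le\bar x_j\quad(j\in J),\qquad\sum_{g\in\G_E}\min\{s_g,B\}\ge R^\star.\nonumber
\end{align}
It has a maximizer. Every maximizer, completed by $y_j^g=\bar x_j/n$ on untolled slots, is a CBCP equilibrium. All CBCP equilibria have the same lane flows, and in each of them the total credit redeemed is $R^\star$.
\end{theorem}

\begin{proof}(\textbf{Sketch})
Taking logarithms in \eqref{eq:slot} separates the group's shadow price from the slot's congestion. Groups with $\mu_g=0$ and slots with no time saving need separate treatment. They form a minimum cut in the problem of redeeming as much credit as possible, and the program splits along this cut. See Appendix \ref{app:convex}.
\end{proof}

In words, the budget enters the program as a floor on spending, where the program of \cite{CJP} has a ceiling on subsidized flow. The formula for $R^\star$ also shows that, on a corridor, the amount of credit redeemed does not depend on anybody's VoT.

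\begin{remark}
Suppose that out-of-pocket payments by eligible users are forbidden, as in \cite{JLBP}. Scaling all eligible VoTs by a common factor then leaves the equilibria unchanged, so we may assume $v_j^g\Delta_j(0)<\tau_j$ for $g\in\G_E$ and $j\in J$. With these VoTs, no best response pays out of pocket even if it may. The equilibria of the two models therefore coincide, and \eqref{eq:program} applies.
\end{remark}

\subsection{Polynomial-Time Computation}\label{sec:algorithm}

\begin{theorem}\label{thm:alg}
On corridors with polynomial latencies and arbitrary VoTs, a $\delta$-equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\section{Equilibria under Route Choice}\label{sec:fork}

Every network other than a corridor can offer three routes at three different prices (Sec.~\ref{sec:three}). We show that this is enough to destroy uniqueness (Sec.~\ref{sec:uniq}) and to make computation hard (Sec.~\ref{sec:complexity}).

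\subsection{Setting}\label{sec:three}

A \emph{three-route instance} has parallel routes $\rH,\rM,\rL$, with high, middle and zero toll. For a parameter $\sigma\in[1,2]$, its latencies and tolls are
\[
\ell_\rH=n_E,\quad\ell_\rM(x)=x+1,\quad\ell_\rL=n_E+1+\sigma,\qquad
\tau_{\rH,t}=p_t+q_t,\quad\tau_{\rM,t}=p_t,\quad\tau_{\rL,t}=0.
\]
Let $U_t$ be the time saved by moving up from $\rM$ to $\rH$, and $D_t$ the time lost by moving down from $\rM$ to $\rL$. With $m_t=n_E-x_{\rM,t}$, we have $U_t=1-m_t$ and $D_t=\sigma+m_t$. If $p_t,q_t>0$, then $\rM$ minimizes $c^g_{r,t}(\mu_g)$ exactly when
\begin{equation}\label{eq:interval}
\mu_g\in I_t^g:=\big[v_t^gU_t/q_t,\ v_t^gD_t/p_t\big].
\end{equation}
Route $\rH$ ties with $\rM$ at the left endpoint, and $\rL$ ties with $\rM$ at the right endpoint. Thus a user who leaves $\rM$, in either direction, makes leaving less attractive to everyone else.

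These latencies are idealized, since they are not strictly convex and two are constant. Appendix \ref{app:embed} realizes them, to any accuracy, by admissible quadratic latencies on any network that is not a corridor. All theorems below concern admissible latencies.

\subsection{Uniqueness of Lane Flows}\label{sec:uniq}

\begin{theorem}[\textbf{Characterization of Uniqueness}]\label{thm:unique}
Fix a network, a horizon, the user groups and their VoTs. The following are equivalent.
\begin{enumerate}
\item For all latency functions and every policy $(\boldsymbol\tau,B)$, all CBCP equilibria have the same lane flows.
\item The network is a corridor, or the eligible VoT matrix has rank at most one.
\end{enumerate}
If the second condition fails, the first fails with quadratic latencies and with tolls charged in only two periods.
\end{theorem}

\begin{proof}(\textbf{Sketch})
Corridors are covered by Theorem \ref{thm:convex}. Rank one follows by weighting the periods in the uniqueness argument of \cite{CJP}. Otherwise, choose a budget that just pays for $\rM$ in two periods. One group would like to finance $\rH$ in the first period by taking $\rL$ in the second, and another would like to do the reverse. The tolls can be set so that either trade shuts out the other. See Appendix \ref{app:unique}.
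\end{proof}

In words, rank one means $v_t^g=a_gb_t$: some days are more urgent than others, by the same factor for all eligible users. Once there is a choice of road, every other pattern of VoTs admits multiple outcomes.

\subsection{Computational Complexity}\label{sec:complexity}

\begin{theorem}[\textbf{Hardness off Corridors}]\label{thm:hard}
Fix a network that is not a corridor, and fix $\eps_0>0$. Finding a $\delta$-equilibrium on this network, with the groups and the horizon part of the input, is PPAD-complete. Hardness holds even if $1/\delta$ is polynomially bounded, latencies are quadratic, tolls are time-invariant, all groups are eligible, and every VoT lies in $[1-\eps_0,1+\eps_0]$.
\end{theorem}

\begin{proof}(\textbf{Sketch})
Each shadow price stores a bit. Consider a period in which group $g$ has a slightly low VoT and group $h$ a slightly high one. Either $g$ moves down or $h$ moves up. The outcome depends slightly more on $\mu_g$ than on $\mu_h$, but it affects the spending of $h$ slightly more than that of $g$. Information therefore travels from $g$ to $h$. Chains of such periods amplify this asymmetry until it supports logic gates. See Appendix \ref{app:hard}.
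\end{proof}

\begin{remark}
The hardness concerns fine accuracy. If VoTs exceed time-invariant values by a factor between $1$ and $1+\eps$, then so does the cost of every plan. An equilibrium for the time-invariant values then leaves every group within a factor $1+\eps$ of its least cost.
\end{remark}

\section{Case Study: Express Lane Access}\label{sec:access}

We first illustrate the competing trades. Take the three-route instance with $\sigma=1$, $T=2$, tolls $(6,2,0)$ on $(\rH,\rM,\rL)$ and $B=4$. There are two groups, both eligible, with VoTs $v^a=(4,1)$ and $v^b=(1,4)$. Table \ref{tab:example} shows an equilibrium in which only $a$ trades. Exchanging the groups and the periods gives a second equilibrium, with different lane flows.

\begin{table}[h]
\centering
\begin{tabular}{ccc|ccc|ccc}
\toprule
&&&\multicolumn{3}{c|}{Flow}&\multicolumn{3}{c}{$c^g_{r,t}(\mu_g)$}\\
Group&$\mu_g$&Period&$\rH$&$\rM$&$\rL$&$\rH$&$\rM$&$\rL$\\
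\midrule
$a$&0.75&1&0.25&0.75&0&12.5&12.5&16\\
$a$&0.75&2&0&0.5&0.5&6.5&4&4\\
$b$&0.6&1&0&1&0&5.6&3.95&4\\
$b$&0.6&2&0&1&0&11.6&11.2&16\\
\bottomrule
\end{tabular}
\caption{One of two mirror-image equilibria. Each group incurs tolls of exactly $B=4$.}
\label{tab:example}
\end{table}

The two equilibria assign different shadow prices to the groups, and so they can lead to different choices in all other periods. Define \emph{access} as the fraction of eligible trips, over all groups and periods, that use an express lane.

\begin{proposition}\label{prop:access}
For every network that is not a corridor and every $\eps>0$, there are groups, VoTs, quadratic latencies and a CBCP policy with time-varying tolls for which one equilibrium has access below $\eps$ and another has access above $1-\eps$. In both, every group incurs tolls of exactly $B$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:access}.
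\end{proof}

On this instance, any DBCP outcome with access in $[\eps,1-\eps]$ beats the credit at one equilibrium and loses to it at the other. The construction uses many periods with small tolls and small VoTs. It shows that the access metric can be indeterminate, and makes no claim of a comparable gap in welfare.

\section{Conclusion and Future Work}\label{sec:conclusion}

On a corridor, time invariance of VoTs is unnecessary: a credit determines the lane flows, and a convex program computes them. With any choice of road, the guarantee of uniqueness survives exactly for eligible VoT matrices of rank at most one, and arbitrarily small fluctuations in VoTs make accurate computation PPAD-hard. Discounts have neither difficulty.

The negative results are worst-case statements, and they use different latency functions on different lanes. We do not know whether they persist when the two lanes of each edge share a latency function. Our reduction also uses a long horizon, and the complexity on a fixed network with a fixed number of periods remains open.

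\begin{thebibliography}{99}
\bibitem{BDX} B.~Birnbaum, N.~R. Devanur, and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{ACM EC}, 2011.
\bibitem{CCPY} T.~Chen, X.~Chen, B.~Peng, and M.~Yannakakis. Computational hardness of the Hylland--Zeckhauser scheme. In \emph{SODA}, 2022.
\bibitem{CKK} X.~Chen, C.~Kroer, and R.~Kumar. The complexity of pacing for second-price auctions. In \emph{ACM EC}, 2021.
\bibitem{CJP} C.-Y. Chiu, D.~Jalota, and M.~Pavone. Credit vs.\ discount-based congestion pricing: A comparison study. arXiv:2403.13923, 2024.
\bibitem{Cole} R.~Cole, N.~R. Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V. Vazirani, and S.~Yazdanbod. Convex program duality, Fisher markets, and Nash social welfare. In \emph{ACM EC}, 2017.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.
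\bibitem{Elokda} E.~Elokda, A.~Censi, E.~Frazzoli, F.~D\"orfler, and S.~Bolognani. A vision for trustworthy, fair, and efficient socio-technical control using karma economies. arXiv:2506.17115, 2025.
\bibitem{EY} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 39(6), 2010.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JLBP} D.~Jalota, J.~Lazarus, A.~Bayen, and M.~Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.
\bibitem{KW} M.~Klimm and P.~Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. In \emph{SODA}, 2020. arXiv:1811.08354.
\bibitem{Konishi} H.~Konishi. Uniqueness of user equilibrium in transportation networks with heterogeneous commuters. \emph{Transportation Science}, 38(3), 2004.
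\bibitem{Milchtaich} I.~Milchtaich. Topological conditions for uniqueness of equilibrium in networks. \emph{Math. Oper. Res.}, 30(1), 2005.
\bibitem{RS} O.~Richman and N.~Shimkin. Topological uniqueness of the Nash equilibrium for selfish routing with atomic users. \emph{Math. Oper. Res.}, 32(1), 2007.
\bibitem{Shmyrev} V.~I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. \emph{J. Appl. Ind. Math.}, 3(4), 2009.
\end{thebibliography}

\appendix

\section{Section \ref{sec:corridor} Proofs}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Let $\mathcal K=\{y\in[0,1]^{\G\times J}:x_j\le\bar x_j\text{ for all }j\in J\}$ and $R(y)=\sum_{g\in\G_E}\min\{s_g,B\}$. For $0\le w<\bar x_j$, convexity of $\ell_{e,1}$ gives
\[
\Delta_j(w)\ge\ell_{e,1}(\bar x_j)-\ell_{e,1}(w)\ge(\bar x_j-w)\,\frac{\ell_{e,1}(\bar x_j)-\ell_{e,1}(0)}{\bar x_j}.
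\]
So $\log\Delta_j$ is integrable on $[0,\bar x_j]$, and $\Psi$ is continuous on $\mathcal K$. Each integral in $\Psi$ is strictly concave in $x_j$. Clearly $R\le R^\star$ on $\mathcal K$. Equality holds when $y_j^g=\min\{1,\bar x_j/n_E\}$ on $\G_E$ and $y_j^g=0$ on $\G_I$. The feasible set $\mathcal F$ of \eqref{eq:program} is thus the nonempty compact set of maximizers of $R$ on $\mathcal K$, and $\Psi$ attains its maximum there.

\paragraph{The cut.} Let $y^\star$ be any equilibrium, with shadow prices $\mu$. By \eqref{eq:slot}, $x_j^\star>0$ implies $\Delta_j(x_j^\star)\ge0$, so $y^\star\in\mathcal K$. Put
\[
Z=\{g:\mu_g=0\}\subseteq\G_E,\qquad Z^c=\G\setminus Z,\qquad J_0=\{j\in J:\Delta_j(x_j^\star)\le0\},\qquad J_+=J\setminus J_0.
\]
For every $y\in\mathcal K$,
\[
R(y)\le B\,|\G_E\setminus Z|+\sum_{g\in Z}s_g\le B\,|\G_E\setminus Z|+|Z|\sum_{j\in J_+}\tau_j+\sum_{j\in J_0}\tau_j\bar x_j.
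\]
Both inequalities are tight exactly when
\begin{equation}\label{eq:face}
\begin{gathered}
y_j^g=1\text{ on }Z\times J_+,\qquad y_j^g=0\text{ on }Z^c\times J_0,\qquad x_j=\bar x_j\text{ on }J_0,\\
s_g\le B\text{ on }Z,\qquad s_g\ge B\text{ on }\G_E\setminus Z.
\end{gathered}
\end{equation}
By \eqref{eq:comp}, \eqref{eq:slot} and the definition of $\bar x_j$, the flow $y^\star$ satisfies \eqref{eq:face}. Hence $R(y^\star)=R^\star$, and $\mathcal F$ consists of the points of $\mathcal K$ that satisfy \eqref{eq:face}.

The free variables of $\mathcal F$ form two blocks, $Z\times J_0$ and $Z^c\times J_+$, and no constraint involves both. On $\mathcal F$, the objective is a function of the first block plus a function $\Psi_+$ of the second. Here $\Psi_+$ collects the terms with $j\in J_+$.

\paragraph{Optimality.} For $y\in\mathcal F$, concavity gives
\begin{equation}\label{eq:gap}
\Psi_+(y)-\Psi_+(y^\star)\le\sum_{g\in Z^c}\sum_{j\in J_+}\tau_j\log\frac{v_j^g\Delta_j(x_j^\star)}{\mu_g\tau_j}\,(y_j^g-y_j^{g\star})+\sum_{g\in Z^c}(\log\mu_g)(s_g-s_g^\star),
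\end{equation}
with strict inequality unless $x_j=x_j^\star$ on $J_+$. Every term of the first sum is nonpositive, by \eqref{eq:slot}. So is every term of the second, because $0<\mu_g<1$ implies $s_g^\star=B\le s_g$.

Now let $y$ maximize $\Psi$ on $\mathcal F$. By the block structure it maximizes $\Psi_+$, so the left side of \eqref{eq:gap} is nonnegative. Therefore $x_j=x_j^\star$ on $J_+$, and every term on the right vanishes. By \eqref{eq:face}, $x_j=x_j^\star$ on $J_0$ too. As $y^\star$ was an arbitrary equilibrium, lane flows are unique.

It remains to check that $(y,\mu)$ satisfies the equilibrium conditions. The vanishing of the first sum gives \eqref{eq:slot} on $Z^c\times J_+$. On $Z\times J_+$ and $Z^c\times J_0$, it follows from \eqref{eq:face}. On $Z\times J_0$, either $\Delta_j(x_j)=0=\mu_g$, or $\Delta_j(x_j)<0$ and $x_j=0$, and \eqref{eq:slot} holds in both cases. The vanishing of the second sum gives $s_g=B$ whenever $0<\mu_g<1$. Together with \eqref{eq:face}, this is \eqref{eq:comp}. \qed

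\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We replace the constraints of \eqref{eq:program} by smooth penalties. Assume $\delta\le1$. Let $\Lambda\ge2$ be an integer of polynomial bit length that bounds $B$, $|E|T$, all VoTs, all $\tau_j$ and $1/\tau_j$ for $j\in J$, and all $|\Delta_j|$ and $|\Delta_j'|$ on $[0,n]$. Put $\mu_0=\delta/(4\Lambda)$ and $\omega=\mu_0/(3\Lambda^2)$. Let $\Delta_j^\omega=\max\{\Delta_j,\omega\}$, extended by constants outside $[0,n]$. Let $\pi_g\equiv1$ for ineligible groups, and $\pi_g(s)=\min\{1,\mu_0+(s-B)_+/\mu_0\}$ for eligible groups. Define
\[
\Phi(y)=\sum_{j\in J}\tau_j\Bigg[\int_0^{x_j}\log\frac{\Delta_j^\omega(w)}{\tau_j}\,dw+\sum_gy_j^g\log v_j^g\Bigg]-\sum_g\int_0^{s_g}\log\pi_g(w)\,dw.
\]
This function is concave on all of $\mathbb R^{\G\times J}$. Its partial derivatives
\[
\partial_j^g\Phi=\tau_j\log\frac{v_j^g\Delta_j^\omega(x_j)}{\pi_g(s_g)\tau_j}
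\]
are bounded, and $\partial_j^g\Phi$ is Lipschitz in $y_j^g$ with constant $L=\Lambda^2(\omega^{-1}+\mu_0^{-2})$.

We can evaluate $\Phi$ to $b$ bits in time polynomial in $b$ and the input size. To do so, locate the breakpoint of $\Delta_j^\omega$ by bisection, approximate the complex roots of $\Delta_j$, and integrate the logarithm of each linear factor in closed form. A convex function with such an evaluation oracle can be minimized over a cube to additive error $\eta$ in time polynomial in the input size and $\log(1/\eta)$ \cite[Thm.~4.3.13]{GLS}. Since $\Phi$ is Lipschitz, the output may be taken inside the cube. Choose $\eta\le1$ of polynomial bit length so that $\zeta:=(1+L)\sqrt\eta\le\delta/(4\Lambda^4)$, and compute an $\eta$-maximizer $y$ of $\Phi$ on $[0,1]^{\G\times J}$.

Moving one coordinate a fraction $\sqrt\eta$ of the way to $z\in[0,1]$ gains at most $\eta$. Hence
\begin{equation}\label{eq:stationary}
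\partial_j^g\Phi(y)\,(z-y_j^g)\le\zeta\qquad\text{for all }g\in\G,\ j\in J,\ z\in[0,1].
\end{equation}
Set $\mu_g=\pi_g(s_g)$. On a corridor,
\[
\Gamma_g(\mu_g)=\sum_j\max_{z\in[0,1]}\big(v_j^g\Delta_j(x_j)-\mu_g\tau_j\big)(z-y_j^g).
\]
We claim that each tolled slot contributes at most $2\Lambda^3\zeta$.

Suppose $\Delta_j(x_j)\ge\omega$. Then $v_j^g\Delta_j(x_j)$ and $\mu_g\tau_j$ lie in $(0,\Lambda^2]$. By the mean value theorem, their difference is the difference of their logarithms times a number in $(0,\Lambda^2]$. The claim follows from \eqref{eq:stationary} and $1/\tau_j\le\Lambda$.

Suppose $\Delta_j(x_j)<\omega$. Then $v_j^g\omega/(\mu_g\tau_j)\le1/3$, so $\partial_j^g\Phi\le-\tau_j$, and \eqref{eq:stationary} with $z=0$ gives $y_j^g\le\Lambda\zeta$. The coefficient $v_j^g\Delta_j(x_j)-\mu_g\tau_j$ lies in $[-2\Lambda^2,0]$, and the claim follows again.

The tolled slots thus contribute at most $2\Lambda^4\zeta\le\delta/2$. On untolled slots, split $\bar x_j$ equally among the groups, approximating it by bisection if it is interior, so that these slots contribute at most $\delta/4$. Finally, consider an eligible group. We have $\Pi_g(\mu_g)\le\mu_0B$ if $s_g\le B$, and $\Pi_g(\mu_g)\le\mu_0$ if $B<s_g<B+\mu_0$. Otherwise $\mu_g=1$ and $\Pi_g(\mu_g)=0$. So $\Pi_g(\mu_g)\le\delta/4$, and Proposition \ref{prop:shadow} bounds every regret by $\delta$. \qed

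\section{Section \ref{sec:fork} Proofs}

\subsection{Realizing Three Routes on a Network}\label{app:embed}

Suppose $\net$ is not a corridor. Take two distinct $o$--$d$ paths $P$ and $Q'$, and let $e\in P$ and $f\in Q'$ be the first edges at which they differ. Let $Q$ follow $Q'$ through $f$ until it next meets $P$, and then follow $P$. By acyclicity, $P\cup Q$ contains exactly two $o$--$d$ paths, and $e\notin Q$, $f\notin P$.

Given a three-route instance and $\kappa>0$, define its \emph{$\kappa$-realization} on $\net$ as follows.
\begin{itemize}
\item The express lane of $e$, the express lane of $f$ and the general purpose lane of $f$ receive the tolls and latencies of $\rH$, $\rM$ and $\rL$, respectively, with $\kappa(1+x)^2$ added to each latency.
\item The general purpose lanes of the other edges of $P\cup Q$ receive latency $\kappa(1+x)^2$.
\item All remaining lanes are \emph{closed}. They receive latency $\kappa^{-1}(1+x)^2$ and no toll.
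\end{itemize}
These are admissible quadratic latencies. Exactly three routes avoid the closed lanes, and we call them $\rH,\rM,\rL$. For $\kappa\le1/(|E|(1+n)^2+n+5)$ and every flow, the following hold.
\begin{itemize}
\item[(R1)] The travel times of $\rH,\rM,\rL$ are within $\kappa|E|(1+n)^2$ of $n_E$, $x_{f,1,t}+1$ and $n_E+1+\sigma$, respectively.
\item[(R2)] Every other route is slower than the free route $\rL$ by at least $1$.
\end{itemize}
In particular, criterion \eqref{eq:interval} remains valid when $U_t$ and $D_t$ denote the actual differences of travel times. On flows that use only the three routes, these differences are continuous, and they converge uniformly to $1-m_t$ and $\sigma+m_t$ as $\kappa\to0$.

\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

\paragraph{Condition 2 implies condition 1.} For corridors, apply Theorem \ref{thm:convex}. Otherwise write $v_t^g=a_gb_t$ on $\G_E$, with $a_g,b_t>0$. Let $(y,\mu)$ and $(y',\mu')$ be equilibria. For each $g$ and $t$, route optimality at the two equilibria gives
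\[
\sum_r\Big(\ell_{r,t}-\ell'_{r,t}+\frac{\mu_g-\mu_g'}{v_t^g}\,\tau_{r,t}\Big)\big(y^g_{r,t}-y'^{\,g}_{r,t}\big)\le0.
\]
Multiply by $b_t$ and sum over $g$ and $t$:
\[
\sum_{t,e,k}b_t\big(\ell_{e,k}(x_{e,k,t})-\ell_{e,k}(x'_{e,k,t})\big)(x_{e,k,t}-x'_{e,k,t})+\sum_{g\in\G_E}\frac{(\mu_g-\mu_g')(s_g-s_g')}{a_g}\le0.
\]
By \eqref{eq:comp}, $\mu_g>\mu'_g$ implies $s_g\ge B\ge s_g'$, and symmetrically. So the second sum is nonnegative, and strict monotonicity of the latencies forces $x=x'$.

\paragraph{Condition 1 implies condition 2.} Suppose that $\net$ is not a corridor and that the rank is at least two. After relabeling periods, $r_g=v_1^g/v_2^g$ is not constant on $\G_E$. Let $a$ maximize it and $b$ minimize it. In periods $t\ge3$, charge no tolls and let the groups share a Wardrop flow equally. These periods play no further part. We first build a three-route instance with $\sigma=1$.

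For small $\omega\in(0,1/2)$, the function $\phi(u)=(1-u)/(1+\omega-u)$ is positive and strictly decreasing on $[0,\omega]$. Whenever $m_1+m_2=\omega$, we have $U_1/D_2=\phi(m_1)$ and $U_2/D_1=\phi(m_2)$. By the intermediate value theorem, there are positive pairs $m^a$ and $m^b$, each with sum $\omega$, such that
\[
\frac{m_2^a}{m_1^a}=r_a\,\phi(m_1^a),\qquad\frac{m_1^b}{m_2^b}=\frac{\phi(m_2^b)}{r_b}.
\]
Choose $p_1,p_2>3\max_{g,t}v_t^g$ with $p_1/p_2=\sqrt{r_ar_b}$, and set
\[
q_1=p_2\,\frac{m_2^a}{m_1^a},\qquad q_2=p_1\,\frac{m_1^b}{m_2^b},\qquad B=p_1+p_2.
\]
As $\omega\to0$, we have $m_2^a/m_1^a\to r_a$ and $m_2^b/m_1^b\to r_b$, and both ratios $q_t/p_t$ tend to $\sqrt{r_a/r_b}>1$. Fix $\omega$ so small that $q_t>p_t$ and $m_2^a/m_1^a>m_2^b/m_1^b$. Then $m_1^a<m_1^b$ and $m_2^b<m_2^a$.

Consider two flows. In both, ineligible groups use $\rL$ and eligible groups use $\rM$, with one exception each.
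\begin{itemize}
\item In the first, $a$ moves $m_1^a$ to $\rH$ in period 1 and $m_2^a$ to $\rL$ in period 2.
\item In the second, $b$ moves $m_1^b$ to $\rL$ in period 1 and $m_2^b$ to $\rH$ in period 2.
\end{itemize}
By the choice of $q_1$ and $q_2$, every eligible group has $s_g=B$. Ineligible groups strictly prefer $\rL$, since time savings are below $3$ and tolls exceed $3v_t^g$. Since $U_t<1<D_t<3$ and $q_t>p_t$, each interval $I_t^g$ has positive length and lies in $(0,1)$. The intervals $I_1^g$ and $I_2^g$ meet exactly when
\begin{equation}\label{eq:cross}
r_g\,\frac{U_1}{D_2}\le\frac{q_1}{p_2}=r_a\phi(m_1^a),\qquad
\frac1{r_g}\,\frac{U_2}{D_1}\le\frac{q_2}{p_1}=\frac{\phi(m_2^b)}{r_b}.
\end{equation}
At the first flow, the left inequality holds for all eligible $g$, with equality for $a$. The right one holds strictly, because $r_g\ge r_b$ and $\phi(m_2^a)<\phi(m_2^b)$. Choose $\mu_g\in I_1^g\cap I_2^g$. Equality for $a$ makes $\mu_a$ the left endpoint of $I_1^a$ and the right endpoint of $I_2^a$. So $\rH$ in period 1 and $\rL$ in period 2 are optimal for $a$, and the first flow is an equilibrium. The same argument, with the two inequalities exchanged, applies to the second flow.

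Now pass to the $\kappa$-realization. In the first flow, multiply both moves of $a$ by $\lambda\in[1/2,2]$, which preserves $s_a=B$. In the three-route instance, $U_1/D_2=(1-\lambda m_1^a)/(1+\lambda m_2^a)$ is strictly decreasing in $\lambda$. By (R1) and the intermediate value theorem, for small $\kappa$ there is $\lambda_\kappa$ with $r_aU_1/D_2=q_1/p_2$ in the realization, and $\lambda_\kappa\to1$. This equality gives the left inequality of \eqref{eq:cross} for every eligible group. All other inequalities used above were strict, so they persist for small $\kappa$. The scaled flow is therefore an equilibrium of the realization. The same applies to the second flow. In period 1, the express lane of $e$ is used in the first equilibrium and empty in the second. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\paragraph{Membership.} In the variables of \cite{CJP}, equilibria solve a variational inequality with a polynomial cost map $c$ on a rational polytope $\mathcal Y$, which is a product over groups. Let $F(y)$ be the Euclidean projection of $y-c(y)$ onto $\mathcal Y$. This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $y$ with $\|F(y)-y\|\le\eta$ is in PPAD \cite{EY}. The projection inequality then gives
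\[
\langle c(y),y-z\rangle\le\eta\,(\operatorname{diam}\mathcal Y+\|c(y)\|)\qquad\text{for all }z\in\mathcal Y.
\]
The right side bounds every group's regret, and it is at most $\delta$ for some $\eta$ of polynomial bit length.

\paragraph{The source problem.} A \textsc{Pure-Circuit} instance has $N$ nodes and a set of gates, each on three distinct nodes. Every node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called \emph{pure}, subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Thm.~2.1]{DFHM}.

\paragraph{Groups and arcs.} Fix $\eps\le\min\{\eps_0/2,1/100\}$ with $1/\eps$ an integer. Put $\sigma=1+\eps$ and $\rho=1+\eps/2$. Let $K$ be the least even integer with $\rho^K\ge8N$.

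For each node $u$, create a chain of eligible groups $u_0,u_1,\dots,u_{\rm end}$. The last index is $K$ if $u$ is the output of a NOR gate, and $K+1$ otherwise. Group $u_i$ has \emph{weight} $w_{u_i}=\rho^i$. The number $n$ of groups satisfies $10N\le n=O(N\log N)$. Since $\rho^{K+1}<8N\rho^3\le9N$, all weights lie in $[1,n]$. Put
\[
\gamma=\frac{\eps}{100n^2},\qquad\eta=\gamma^4.
\]
We connect the groups by \emph{arcs}, each with a \emph{threshold}.
\begin{itemize}
\item Each chain has arcs $u_{i-1}\to u_i$, with threshold $0$.
\item A NOR gate with inputs $u,u'$ and output $z$ has arcs $u_{\rm end}\to z_0$ and $u'_{\rm end}\to z_0$, with threshold $0$.
\item A PURIFY gate with input $u$ and outputs $z,z'$ has arcs $u_{\rm end}\to z_0$ and $u_{\rm end}\to z'_0$, with thresholds $4\gamma^2$ and $-4\gamma^2$.
\end{itemize}
Every group has one or two incoming arcs and at most $N$ outgoing arcs. Also
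\begin{equation}\label{eq:load}
\sum_{h:\,g\to h}w_h\le\rho\,w_g\qquad\text{for every }g,
\end{equation}
because gate arcs lead from a group of weight at least $8N$ to groups of weight $1$.

\paragraph{Periods and VoTs.} In any period, a group has VoT $1$ unless it holds one of two \emph{roles}:
\[
\Up(\beta,\vartheta):\ \ v=\frac{\sigma(1+\vartheta)}{1-\beta},\qquad\qquad
\Dn(\beta,\vartheta):\ \ v=\frac{1+\vartheta}{\sigma+\beta}.
\]
The periods are as follows.
\begin{itemize}
\item Each arc $g\to h$ with threshold $\vartheta$ has one period, in which $g$ holds $\Dn(w_h\gamma,\vartheta)$ and $h$ holds $\Up(w_h\gamma,0)$.
\item Each group has one \emph{bias} period, in which it holds $\Dn(\eps\gamma/4,0)$.
\item Each group $g$ has $\gamma^{-4}$ \emph{floor} periods, in which it holds $\Up(0,-w_g\gamma^2)$, and $\gamma^{-4}$ \emph{ceiling} periods, in which it holds $\Dn(0,w_g\gamma^2)$.
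\end{itemize}
We call the arc and bias periods \emph{signal} periods. There are at most $3n$ of them. All parameters satisfy $\beta,|\vartheta|\le\eps/100$, so Up roles have VoTs in $[1,1+2\eps]$ and Down roles have VoTs in $[1-2\eps,1]$.

Take the three-route instance with this $\sigma$, the constant tolls $p_t=\rho$ and $q_t=\rho\sigma$, and budget $B=\rho T$. It has polynomial size. Steps 1--5 show that any $\gamma^9$-equilibrium of it yields a solution of the circuit. Step 6 transfers the instance to $\net$.

\paragraph{Step 1: bids.} By Proposition \ref{prop:shadow}, each group has $\mu_g\in[0,1]$ with $\Gamma_g(\mu_g)+\Pi_g(\mu_g)\le\gamma^9$. It can be found by linear programming. Put
\[
\xi_g=\rho\mu_g-1\in[-1,\eps/2],\qquad S_g=\frac{s_g-B}{\rho}=\sum_t\big(\sigma y^g_{\rH,t}-y^g_{\rL,t}\big).
\]
Then $\Pi_g(\mu_g)$ equals $(\eps/2-\xi_g)S_g$ if $S_g\ge0$, and $(1+\xi_g)|S_g|$ otherwise. Therefore
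\begin{equation}\label{eq:balance}
\xi_g\le\eps/4\ \Rightarrow\ S_g\le\eta,\qquad\xi_g\ge-1/2\ \Rightarrow\ S_g\ge-\eta.
\end{equation}
In period $t$, define the \emph{up bid} of $g$ as $1-\sigma(1+\xi_g)/v_t^g$ and its \emph{down bid} as $(1+\xi_g)/v_t^g-\sigma$. Here $m_t\ge0$ is the total flow on $\rH$ and $\rL$, and at the shadow price $\mu_g$,
\[
c^g_{\rH,t}-c^g_{\rM,t}=v_t^g\,(m_t-\text{up bid}),\qquad c^g_{\rL,t}-c^g_{\rM,t}=v_t^g\,(m_t-\text{down bid}).
\]
The up bid in role $\Up(\beta,\vartheta)$ and the down bid in role $\Dn(\beta,\vartheta)$ are, respectively,
\begin{equation}\label{eq:bids}
\beta-\frac{1-\beta}{1+\vartheta}(\xi_g-\vartheta)\qquad\text{and}\qquad\beta+\frac{\sigma+\beta}{1+\vartheta}(\xi_g-\vartheta).
\end{equation}

Call a group's flow on $\rH$ or $\rL$ \emph{stray} if its corresponding bid is below $m_t-\eta$, and \emph{regular} otherwise. Regular flow thus needs a bid of at least $-\eta$. Each unit of stray flow adds at least $\eta/2$ to $\Gamma_g(\mu_g)$. So the stray flow, summed over all groups and periods, is at most $2n\gamma^5\le\eta$. Moreover,
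\begin{equation}\label{eq:bidcap}
\text{every bid in period $t$ is at most }m_t+\eta.
\end{equation}
Indeed, by the same estimate a group with a larger bid has at most $\eta$ flow on $\rM$. This gives $m_t\ge1-\eta$, whereas all bids are at most $1$.

\paragraph{Step 2: confinement.} We show that
\begin{equation}\label{eq:window}
|\xi_g|\le w_g\gamma^2+\gamma^3\qquad\text{for every }g.
\end{equation}
Outside a Down role, $v_t^g\ge1$ and the down bid is at most $\rho-\sigma=-\eps/2$. So only a Down role can produce regular flow on $\rL$.

Suppose $\xi_g<-w_g\gamma^2-\gamma^3$, and let $A=\{h:\xi_h<0\}$, which contains $g$. In each floor period of $g$, its up bid exceeds $\gamma^3$, so $m_t\ge\gamma^3-\eta$ by \eqref{eq:bidcap}. The regular flow in such a period is all on $\rH$. It belongs to $A$, since a group outside $A$ has up bid at most $-\eps$ there. So $A$ sends at least $\gamma^{-4}(\gamma^3-\eta)-\eta=\gamma^{-1}-1-\eta$ on $\rH$ in total. A member of $A$ has down bid below $-\gamma^2$ in its own ceiling periods. Its regular flow on $\rL$ therefore occurs only in signal periods, each of which has one Down role. So $A$ sends at most $3n+\eta$ on $\rL$. It follows that $\sum_{h\in A}S_h\ge\gamma^{-1}-1-3n-2\eta>n\eta$, contradicting \eqref{eq:balance}.

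Thus the lower bound in \eqref{eq:window} holds, and every $\xi_g\ge-\eps/4$. Outside an Up role, $v_t^g\le1$ and the up bid is at most $1-\sigma(1-\eps/4)\le-\eps/2$. So only an Up role can produce regular flow on $\rH$.

Suppose $\xi_g>w_g\gamma^2+\gamma^3$. In each ceiling period of $g$, its down bid exceeds $\gamma^3$, and all regular flow is its own flow on $\rL$. So $g$ sends at least $\gamma^{-1}-1-\eta$ on $\rL$. Its up bids in its floor periods are below $-\gamma^2$, and it has at most two incoming arcs, so it sends at most $2+\eta$ on $\rH$. Then $S_g<-\eta$, contradicting \eqref{eq:balance}.

This proves \eqref{eq:window}. By \eqref{eq:balance}, it follows that $|S_g|\le\eta$ for all $g$.

\paragraph{Step 3: arcs.} Give group $g$ the \emph{value} $1$ if $\xi_g\le-w_g\gamma^2+\gamma^3$, the value $0$ if $\xi_g\ge w_g\gamma^2-\gamma^3$, and the value $\bot$ otherwise.

Consider a signal period with parameter $\beta$, so that $\beta\ge\eps\gamma/4=25n^2\gamma^2$. By \eqref{eq:window}, its role bids \eqref{eq:bids} lie within $3n\gamma^2$ of $\beta$. By \eqref{eq:bidcap}, $m_t\ge\beta-3n\gamma^2-\eta>\eta$. So some flow is regular, which gives $m_t\le\beta+3n\gamma^2+\eta$. Hence
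\begin{equation}\label{eq:amount}
\text{the regular flow in a signal period totals $\beta$, up to an error of }4n\gamma^2.
\end{equation}

Call an arc $g\to h$ \emph{on} if all regular flow in its period is flow of $h$ on $\rH$. Call it \emph{off} if all of it is flow of $g$ on $\rL$. The down bid of $g$ minus the up bid of $h$ equals
\[
\frac{\sigma+\beta}{1+\vartheta}(\xi_g-\vartheta)+(1-\beta)\xi_h.
\]
By \eqref{eq:bidcap}, the arc is off if this exceeds $2\eta$, and on if it is below $-2\eta$. The first coefficient is at least $\sigma$, since $\beta\ge\gamma\ge\sigma\vartheta$. Now suppose that
\begin{equation}\label{eq:decided}
\sigma\,|\xi_g-\vartheta|\ge w_h\gamma^2+2\gamma^3.
\end{equation}
By \eqref{eq:window} for $h$, the arc is then on when $\xi_g<\vartheta$ and off when $\xi_g>\vartheta$.

For a chain arc whose tail $g$ is pure, \eqref{eq:decided} holds because
\[
\sigma(w_g\gamma^2-\gamma^3)-\rho w_g\gamma^2\ge\eps\gamma^2/2-2\gamma^3\ge2\gamma^3.
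\]
For a gate arc, $w_h=1$, so $|\xi_g-\vartheta|\ge2\gamma^2$ suffices. This holds when $g$ is pure, since then $|\xi_g|\ge7\gamma^2$ and $|\vartheta|\le4\gamma^2$. It also holds for at least one of the thresholds $\pm4\gamma^2$, whatever $\xi_g$ is. We have shown:
\begin{itemize}
\item[(a)] An arc is on if its tail has value $1$, and off if its tail has value $0$.
\item[(b)] At least one arc of each PURIFY gate is on or off.
\end{itemize}

\paragraph{Step 4: groups.} Let $S_g^\circ$ be the part of $S_g$ due to regular flow in signal periods. Stray flow contributes at most $2\eta$ to $S_g$ in absolute value, and $|S_g|\le\eta$. So if $S_g^\circ>3\eta$, then $g$ has regular flow on $\rL$ in one of its ceiling periods. Its bid there is at least $-\eta$, so \eqref{eq:bids} gives $\xi_g\ge w_g\gamma^2-\eta$, and $g$ has value $0$. Likewise, if $S_g^\circ<-3\eta$, then $g$ has regular flow on $\rH$ in one of its floor periods, and it has value $1$.

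If all arcs into $g$ are off, no signal period contributes positively to $S_g^\circ$. The bias period then gives $S_g^\circ\le-\eps\gamma/4+4n\gamma^2<-3\eta$. If some arc into $g$ is on, then \eqref{eq:load} and \eqref{eq:amount} give
\[
S_g^\circ\ge\sigma w_g\gamma-\rho w_g\gamma-\frac{\eps\gamma}4-(N+3)\,4n\gamma^2\ge\frac{\eps\gamma}4-\frac{\eps\gamma}{25}>3\eta.
\]
We have shown:
\begin{itemize}
\item[(c)] A group has value $1$ if all its incoming arcs are off, and value $0$ if one of them is on.
\end{itemize}

\paragraph{Step 5: gates.} Assign to node $u$ the value of $u_{\rm end}$. By (a) and (c), each chain arc negates a pure value.

At a NOR gate with output $z$, statements (a) and (c) give $z_0$ the required value whenever the gate requires one. An even number of negations carries this value to $z_{\rm end}$.

At a PURIFY gate with a pure input, $z_0$ and $z_0'$ both take the negated input, and an odd number of negations restores it. For any input, (b) and (c) make one of $z_0,z_0'$ pure, so one output is pure. All gates are satisfied.

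\paragraph{Step 6: the network $\net$.} Take the $\kappa$-realization with $\kappa=\delta$, and a $\delta$-equilibrium of it, decomposed into route flows. By (R2), moving flow from a route with a closed lane to $\rL$ saves at least $1/2$ per unit. So each group has at most $2\delta$ of such flow. Move all of it to $\rL$. At the original travel times, this raises no group's cost.

By (R1), the original travel times of $\rH,\rM,\rL$ differ from those of the new flow in the three-route instance by at most $\chi=(2n+|E|(1+n)^2)\delta$. Since VoTs are at most $2$, the cost of any plan on these routes changes by at most $2T\chi$. The new flow is therefore a $(\delta+4T\chi)$-equilibrium of the three-route instance. An inverse-polynomial $\delta$ makes this at most $\gamma^9$, and also meets the bound on $\kappa$ in Appendix \ref{app:embed}. \qed

\section{Section \ref{sec:access} Proofs}

\subsection{Proof of Proposition \ref{prop:access}}\label{app:access}

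Take a three-route instance with $\sigma=1$, $B=4$ and $n=N+1$ groups, all eligible. In periods 1 and 2, the tolls on $(\rH,\rM,\rL)$ are $(6,2,0)$. There are $N$ groups of type $a$, with VoTs $(4,1)$ in these periods, and one group of type $b$, with VoTs $(1,4)$.

Put $\omega=1/(100N^2)$, and add $N$ further periods with tolls $(3\omega,2,0)$ in which every VoT is $\omega$. In an added period, a group with $\mu_g>1/2$ strictly prefers $\rL$ to $\rM$. It strictly prefers $\rH$ to $\rL$ if $\mu_g<2/3$, and $\rL$ to $\rH$ if $\mu_g>2/3$.

Choose either type as the \emph{leaders}, and call the other groups \emph{followers}. Label the first two periods so that the leaders have VoT $4$ in period 1. All groups use $\rM$ in these two periods, except as follows.
\begin{itemize}
\item Each follower moves $3N\omega/2$ to $\rL$ in period 1. Let $\theta\le0.015$ be the total amount moved.
\item One leader moves $h=1/4-\theta/2$ to $\rH$ in period 1, and $2h$ to $\rL$ in period 2.
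\end{itemize}
In the added periods, followers use $\rH$ and leaders use $\rL$. Every group has $s_g=4=B$. We also have $m_1=1/4+\theta/2$ and $m_2=1/2-\theta$.

Give the leaders the shadow price $U_1=D_2/2=3/4-\theta/2$, which lies in $(2/3,1)$. This is the left endpoint of their interval \eqref{eq:interval} in period 1, and the right endpoint in period 2. Give the followers the shadow price $D_1/2=5/8+\theta/4$, which lies in $(1/2,2/3)$. This is the right endpoint of their interval in period 1, and it is interior to their interval $[1/2+\theta,\,3-2\theta]$ in period 2. All these intervals have positive length. By Proposition \ref{prop:shadow}, the flow is an equilibrium.

In the $\kappa$-realization, the only equation to restore is $U_1=D_2/2$. In the three-route instance, $U_1-D_2/2=1/2-\theta-2h$ is strictly decreasing in $h$, and changing $h$ preserves all toll totals. For small $\kappa$, the intermediate value theorem gives a solution $h_\kappa$ that tends to $1/4-\theta/2$. Define the shadow prices as $U_1$ and $D_1/2$ again. The remaining inequalities are strict, so they persist.

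There are $(N+1)(N+2)$ units of eligible travel in total, and routes $\rH$ and $\rM$ use an express lane while $\rL$ does not. If type $a$ leads, at most $2(N+1)+N$ units use an express lane. If type $b$ leads, at least $N^2$ do. The two values of access tend to $0$ and $1$ as $N\to\infty$. \qed

\end{document}
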